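# Bandits with Probing: The Search Law and the Value of a Second Probe

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner with two probes selects two arms per round, keeps the larger reward, and is compared with the best single arm. We determine its minimax regret, up to logarithmic factors, for every class of mean-reward functions that is closed under shifting and shrinking. With i.i.d. rewards, arbitrarily dependent across arms, the regret is the cost of a one-probe search problem in which the best arm almost never fails. Both directions are black-box reductions. They need neither convexity nor finitely many arms, and they lose only constants at polynomial rates. For convex classes on $n$ arms, the same rate holds against an adversary, up to a factor $\log n\log T$, and is given by an explicit design coefficient.

For symmetric convex classes, which include all norm balls, the ordinary bandit problem determines the answer. The second probe shortens the horizon needed for average regret $\varepsilon$ by a factor $\varepsilon$, up to logarithms, so regret $T^\alpha$ becomes $T^{2-1/\alpha}$. No convex class gains more, and without symmetry the gain can vanish. As consequences, two probes give horizon-free regret in adversarial contextual bandits, logarithmic regret in adversarial linear bandits, and regret $\widetilde\Theta(T^{d/(\beta+d)})$ for $\beta$-smooth rewards in dimension $d$.

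**Keywords:** probing, structured bandits, minimax regret, signed contrasts, black-box reductions

## 1. Introduction

Probing lets a learner inspect several arms and keep the best outcome, while the benchmark remains one fixed arm (Bhaskara et al., 2023a). For $n$ unrelated arms, Guan (2026) proved that two probes reduce the minimax regret from order $\sqrt{nT}$ to $\Theta(\min\{T,n\})$. The *surplus* of the maximum over a single arm pays for all statistical error, and what remains is the cost of finding a good arm.

Large bandit problems are tractable because their means have structure, such as linearity or smoothness. We ask what a second probe is worth under an arbitrary structural assumption.

The answer is again a search cost. Suppose that testing an arm produces a failure with probability proportional to its optimality gap, plus a background of order $\varepsilon$. Let $\tau(\varepsilon)$ be the number of tests needed to find an $\varepsilon$-optimal arm. Up to logarithms, the two-probe regret obeys the *search law*
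$$
\Phi(T)=\sup_\varepsilon\ \varepsilon\min\{T,\tau(\varepsilon)\}.
$$
Neither pairs of arms nor joint reward distributions appear in this quantity.

**Surplus pays for search.** The learner keeps a good *anchor* arm in every action and uses its other probe to run a search procedure. If the contrast between the two probes has low noise, a constant number of rounds reproduces one test exactly. If it has high noise, the pair already outperforms the benchmark, and the learner can afford to stay there (Section 3). Conversely, tests can be assembled into rewards that have the prescribed means but offer almost no surplus (Section 4). For convex classes, a search procedure also yields an exploration design that works against an adversary (Section 5).

**The value of a second probe.** A one-probe learner pays an arm's gap $\Delta$ whenever it samples that arm. A two-probe learner pays only the anchor's gap, but its sample has variance of order $\Delta$. These two weightings lead to the same design problem, except for alternatives that lower a few means by a large amount. In a symmetric class, such an alternative can be reflected into one that raises them. Hence the *number of rounds* needed with two probes matches the *regret* paid with one (Section 6).

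**Table 1.** Regret at long horizons. The two-probe entries after the first are proved here. All but the last hold for both stochastic and adversarial rewards. The fifth row lists exponents in the sense of Corollary 4.

| Mean rewards | One probe | Two probes |
|---|---|---|
| Unrestricted, $n$ arms | $\Theta(\sqrt{nT})$ | $\Theta(n)$ (Guan, 2026) |
| $n$ arms, best of $N$ experts | $O(\sqrt{nT\log N})$ | $O(n\log N)$ |
| Linear, $n$ arms in $\mathbb R^d$ | $O(\sqrt{dT\log n})$ | $O(d\log n\log T)$ |
| Hölder or Matérn smoothness $\beta$ on $[0,1]^d$ | $\widetilde\Theta(T^{(\beta+d)/(2\beta+d)})$ | $\widetilde\Theta(T^{d/(\beta+d)})$ |
| Symmetric convex class | $T^\alpha$ | $T^{2-1/\alpha}$ |
| Any class | | $\Phi(T)$, up to logarithms |

**Related work.** The closest result is the coverage law of Guan (2026), which is sharp in the number of probes but assumes no structure on the means. We take from it contrast feedback and the ideas of an anchor, a surplus-funded gate, and multiplicative capital. That surplus controls variance goes back to Bhaskara et al. (2023a), and Di Gregorio et al. (2026) use it for convex losses with full feedback. Bhaskara et al. (2023b) obtain logarithmic regret for linear bandits in a different query model. Avner et al. (2012) study an exploratory probe that earns nothing. For the one-probe column of Table 1, see Auer et al. (2002), Bubeck et al. (2012), Liu et al. (2021), Scarlett et al. (2017), and Li and Scarlett (2022).

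The decision-estimation coefficient (Foster et al., 2021, 2022) can be applied to pairs of arms, but it then optimizes over joint reward laws and leaves the effect of the surplus unevaluated. Our design coefficient is a relative of it that involves only means. We use that theory's device of running an algorithm on a reference model, and a divergence related to the triangular discrimination used by Foster and Krishnamurthy (2021). Lemma 8 is a form of the known duality between information ratios and adversarial regret (Russo and Van Roy, 2016; Lattimore and György, 2021; Xu and Zeevi, 2023). Dughmi et al. (2017) used Bernoulli factories for black-box reductions in mechanism design.

## 2. Model and main results

The arm set $\mathcal A$ is finite or countable and has at least two elements. A *class* is a nonempty set $\mathcal F$ of functions $f:\mathcal A\to\mathbb R$ with $\sup f-\inf f\le1$, closed under $f\mapsto\lambda f+x$ for $\lambda\in[0,1]$ and $x\in\mathbb R$. Thus the learner knows neither the baseline reward nor a lower bound on the signal. Every family of $[0,1]$-valued functions generates a class.

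We call $\mathcal F$ *convex* if it is convex and closed under pointwise limits, and *symmetric* if $\mathcal F=-\mathcal F$. The gap of arm $a$ is $\Delta_f(a)=\sup f-f(a)$. The letters $c,C$ denote positive universal constants.

**Rewards and regret.** A law on $[0,1]^{\mathcal A}$ is *admissible* if its mean lies in $\mathcal F$. Its coordinates may be dependent. In the stochastic model, the vectors $X_t$ are i.i.d. with an admissible law. In the sequence model, they are independent with arbitrary admissible laws chosen in advance. This includes fixed arrays whose columns lie in $\mathcal F$. With $f_t=\mathbb EX_t$ and probed sets $S_t$, the regret is
$$
R_T=\sup_a\sum_{t\le T}f_t(a)-\mathbb E\sum_{t\le T}\max_{a\in S_t}X_{a,t}.
$$
Policies know $\mathcal F$ and $T$.

**Feedback.** Let $\mathcal V_T^{(k)}$ be the stochastic minimax regret when $1\le|S_t|\le k$ and all probed rewards are observed. The case $k=1$ is the ordinary bandit problem. Let $\mathcal V_T^{\mathsf C}$ be the value under *contrast feedback*, where the learner probes an ordered pair $(a,b)$, possibly with $a=b$, and sees only $X_b-X_a$. A superscript $\mathrm{seq}$ indicates the sequence model. Constant rewards are admissible, so all these values are nonnegative.

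Our policies round the contrast to $Z\in\{-1,0,1\}$ by keeping its sign with probability $|X_b-X_a|$ and reporting zero otherwise. Write $\sigma_{ab}=\mathbb E(X_b-X_a)_+$ for the surplus. Then $\mathbb P(Z=1)=\sigma_{ab}$, and
$$
\begin{gathered}
\mathbb EZ=f(b)-f(a),\qquad \mathbb EZ^2=2\sigma_{ab}+f(a)-f(b),\\
\sup f-\mathbb E\max\{X_a,X_b\}=\Delta_f(a)-\sigma_{ab}.
\end{gathered}\tag{2.1}
$$

**The search problem.** Fix $0<\varepsilon\le1/4$. A function $f\in\mathcal F$ and a background $\xi\in[0,8\varepsilon]$ are hidden. A *searcher* tests one arm at a time, adaptively, and each test of $a$ independently *fails* with probability
$$
p(a)=\frac{\Delta_f(a)+\xi}{4}.\tag{2.2}
$$
Let $\tau(\varepsilon)\in\{1,2,\ldots,\infty\}$ be the least test budget with which a randomized searcher, for every $f$ and $\xi$, returns an arm of gap at most $\varepsilon$ with probability at least $3/4$. Put
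$$
\Phi(T)=\sup_{0<\varepsilon\le1/4}\varepsilon\min\{T,\tau(\varepsilon)\}.
$$

**Theorem 1 (The search law).** *For every class and every $T\ge1$,*
$$
c\,\Phi(T)-1\le\mathcal V_T^{(2)}\le\mathcal V_T^{\mathsf C}\le C\bigl(\Phi(T)+\log2T\bigr)\log^22T.
$$
*If $\Phi(T)=\Theta(T^\alpha)$ with $0<\alpha<1$, both values are $\Theta(T^\alpha)$. For every $k\ge2$,*
$$
\mathcal V_T^{(k)}\ge\frac{c\,\Phi(T)}{k\log k}-1.
$$

**The design coefficient.** Let $\mathcal F$ be convex on $n<\infty$ arms. Define
$$
\psi(h,w)=\frac{h^2}{|h|+w}.
$$
This function increases in $|h|$, decreases in $w$, and is homogeneous of degree one.

Fix $s\in(0,1]$, a function $g\in\mathcal F$, and a maximizer $a$ of $g$. Put $w=\Delta_g+s$. An *$s$-alternative* is a function $h$ with $g+h\in\mathcal F$, $h(a)=0$, and $\Delta_{g+h}(a)\ge s$. Let $\kappa(s)$ be the least $K\ge1$ such that, for every $(g,a)$, some distribution $q$ on the arms satisfies
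$$
\mathbb E_{b\sim q}\,\psi\bigl(h(b),w(b)\bigr)\ge s/K\qquad\text{for every $s$-alternative }h.\tag{2.3}
$$
At a maximizer $b$ of $g+h$,
$$
h(b)=\Delta_{g+h}(a)+\Delta_g(b)\ge w(b),\tag{2.4}
$$
so the uniform design gives $\kappa(s)\le2n$. Put $\Psi(T)=\sup_{0<s\le1}\min\{sT,\kappa(s)\}$.

**Theorem 2 (The search law for sequences).** *For every convex class on $n$ arms,*
$$
c\,\Psi(T)\le1+\Phi(T),\qquad
\mathcal V_T^{\mathsf C,\mathrm{seq}}\le C\,\Psi(T)\log n\log2T.
$$
*Hence $\Psi(T)$, $1+\Phi(T)$, $1+\mathcal V_T^{(2)}$, and $1+\mathcal V_T^{\mathsf C,\mathrm{seq}}$ agree within a factor $O(\log n\log2T)$.*

**One probe versus two.** In the next theorem, the hypotheses concern stochastic rewards and the conclusions hold for sequences.

**Theorem 3 (The value of a second probe).** *Let $\mathcal F$ be convex on $n$ arms, let $0<\varepsilon\le1/2$, and put $L=\log n\log(1/\varepsilon)$.*

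*(a) If $\mathcal F$ is symmetric and $\mathcal V_T^{(1)}<\varepsilon T$, then*
$$
\mathcal V_{T'}^{\mathsf C,\mathrm{seq}}\le C\varepsilon T'\qquad\text{for all }T'\ge L(\varepsilon T+\varepsilon^{-1}).
$$
*(b) If $\mathcal V_T^{(2)}<\varepsilon T$, then*
$$
\mathcal V_{T'}^{(1),\mathrm{seq}}\le C\varepsilon T'\qquad\text{for all }T'\ge L(T/\varepsilon+\varepsilon^{-2}).
$$

A *$\delta$-net* is a finite set of arms that contains, for each arm $a$, an arm $a'$ with $\sup_{f\in\mathcal F}|f(a)-f(a')|\le\delta$. Let $N_\delta$ be its least size, and let
$$
\alpha_k=\limsup_{T\to\infty}\frac{\log(1+\mathcal V_T^{(k)})}{\log T}.
$$

**Corollary 4 (The exponent law).** *Suppose that $\mathcal F$ is symmetric and convex, contains a nonconstant function, and satisfies $\log N_\delta\le\delta^{-o(1)}$. Then*
$$
\alpha_k=2-\frac1{\alpha_1}\qquad\text{for every fixed }k\ge2.
$$
*The exponents are the same in the sequence model.*

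In particular, among these classes, two probes give regret $T^{o(1)}$ exactly when one probe gives $T^{1/2+o(1)}$.

Sections 3 and 4 prove Theorem 1, Section 5 proves Theorem 2, and Section 6 proves Theorem 3. The appendices derive Corollary 4 and Table 1.

Our lower bounds use noisy rewards, so noise-free arrays from a class may be easier. We do not treat maximum-only or winner feedback. The policy of Section 3 needs only the searchers and elementary arithmetic, but we make no efficiency claim for the policies of Section 5.

## 3. Surplus pays for search

Fix an admissible law with mean $f$, and write $\Delta=\Delta_f$.

### 3.1 An exact test from signed contrasts

Fix a level $\eta\in(0,1]$ and an anchor $a$. Convert each probe of $(a,b)$ into a *symbol*, which equals $-Z$ with probability $1/4$, equals $+1$ with probability $\eta/2$, and is zero otherwise. Let $p_+$ and $p_-$ be the probabilities of the two signs, and let $\theta=p_-/(p_++p_-)$.

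If $\Delta(a)\le\eta$, then $\xi=2\eta-\Delta(a)$ lies in $[\eta,2\eta]$, and (2.1) gives
$$
p_+-p_-=\frac{\Delta(b)+\xi}{4},\qquad
\theta=\frac{\sigma_{ab}}{2\sigma_{ab}+\Delta(b)+\xi}<\frac12.\tag{3.1}
$$
A coin of bias $p_+-p_-=(p_++p_-)(1-2\theta)$ is therefore a valid test of $b$ at accuracy $\eta/4$. We build this coin from two subroutines, each of which keeps probing $(a,b)$ and reads only nonzero symbols.

The *doubler* is the Bernoulli factory of Huber (2016, Theorem 1). Given independent coins of unknown bias $\theta\le9/20$, it returns a coin of bias exactly $2\theta$ after at most $190$ inputs in expectation. We feed it the indicators of minus signs.

The *gate* protects the doubler from invalid inputs. It starts a counter $S$ at zero, adds $2$ for a plus sign, subtracts $3$ for a minus sign, and opens when $S\ge40$. It may stay shut forever. The mean step is $2-5\theta$, which gives two facts.

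- If $\theta\le1/3$, Wald's identity shows that the gate reads at most $123$ nonzero symbols in expectation.
- If $\theta>9/20$, Hoeffding's lemma makes $e^{2S/25}$ a supermartingale. The gate then opens with probability at most $e^{-3.2}<1/20$.

A *simulated test* of $b$ draws one symbol and reports no failure if it is zero. Otherwise it runs the gate and then the doubler, on fresh symbols, and reports a failure if the doubler returns zero.

### 3.2 Improving the anchor

> **Algorithm 1: One attempt with anchor $a$, level $\eta$, and confidence $r\ge1$**
>
> 1. Run the searcher for accuracy $\eta/4$ on simulated tests. Let $b$ be its output.
> 2. Run the gate on $(a,b)$.
> 3. Probe $(a,b)$ for $m=\lceil12800r/\eta\rceil$ rounds, and form the capital $B=\prod_{t\le m}(1+Z_t/400)$.
> 4. Return $a'=b$ if $B\ge e^r$, and $a'=a$ otherwise.

If the attempt never ends, set $a'=a$.

**Lemma 5 (One attempt).**

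*(i) For every anchor, $\mathbb P(f(a')<f(a))\le e^{-r}$ and $\mathbb E(f(a)-f(a'))_+\le\eta e^{-r}$.*

*(ii) If $\Delta(a)\le\eta$, the sum of $(\Delta(a)-\sigma_{ab_t})_+$ over the rounds of the attempt has expectation at most $C(\eta\tau(\eta/4)+r)$.*

*(iii) If $\eta/2<\Delta(a)\le\eta$, the probability that the attempt ends with $\Delta(a')>\eta/2$ is at most $1/2$.*

**Proof.** (i) If $x=f(a)-f(b)>0$, then $\mathbb EB\le e^{-mx/400}$. By Markov's inequality, $b$ is accepted with probability at most $e^{-r-mx/400}$. Both claims follow, since $xe^{-mx/400}\le400/m\le\eta$.

(ii) Pairs with $\sigma_{ab}>\eta$ contribute nothing. Other pairs contribute at most $\eta$ per round and have $\theta\le1/3$ by (3.1). On such a pair, a simulated test takes at most
$$
1+(p_++p_-)\frac{123+190}{p_++p_-}=314
$$
rounds in expectation. Since $p_+\ge\eta/2$, step 2 takes at most $246/\eta$ rounds in expectation. Step 3 takes $m$ rounds.

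(iii) Give every gate and doubler its own independent symbol stream. Consider an ideal run that skips the gates and, whenever $\theta>9/20$, replaces the doubler by a true coin of bias $2\theta$. Its tests have exactly the law (2.2). Its output therefore has gap at most $\eta/4$ with probability at least $3/4$.

Call a gate *unsafe* if $\theta>9/20$. The first unsafe gate opens with conditional probability at most $1/20$, and if it stays shut, no later gate is entered. Thus no unsafe gate opens, except with probability $1/20$. Outside this exceptional event, an attempt that reaches step 3 has reproduced the ideal run, and its candidate has $\theta\le9/20$.

Suppose that this candidate has $\Delta(b)\le\eta/4$. By (3.1),
$$
2\sigma_{ab}\le9(\Delta(b)+\xi)\le21\eta.
$$
Hence $\mathbb EZ\ge\eta/4$ and $\mathbb EZ^2\le21\eta$. The bound $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$ gives
$$
\mathbb EB^{-1}\le(1-\eta/3200)^m\le e^{-4r}.
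$$
The candidate is rejected with probability at most $e^{-3r}<1/20$. The three exceptional probabilities sum to less than $1/2$. ∎

### 3.3 Halving the gap

**Proof of the upper bounds in Theorem 1.** Fix an integer $J\ge0$ and start from any anchor. In stage $j=0,\ldots,J-1$, make $r_j=2(J-j)$ successive attempts with level $\eta_j=2^{-j}$ and confidence $r_j$. Then probe the final anchor forever. Every action contains the current anchor.

Call an attempt *sound* if its anchor has gap at most its level. Lemma 5(ii) bounds the cost of sound attempts. Let $G$ be the largest anchor gap in any other round, including the final phase, with $G=0$ if there is no such round. Those rounds cost at most $T\,\mathbb EG$.

Say that stage $j$ *fails* if one of its attempts lowers the anchor's mean, or if it starts with gap at most $\eta_j$ and ends with gap above $\eta_j/2$. By Lemma 5, this has probability at most $r_je^{-r_j}+2^{-r_j}$.

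If no stage fails, every attempt is sound and $G\le2^{-J}$. If $j$ is the first failing stage, earlier attempts are sound, and $G$ is at most $\eta_j$ plus the sum of all decreases in the anchor's mean. Therefore
$$
\mathbb EG\le2^{-J}+\sum_{j<J}2^{-j}\bigl(2r_je^{-r_j}+2^{-r_j}\bigr)\le C2^{-J},
$$
and
$$
R_T\le C\Bigl[T2^{-J}+J^3+\sum_{j<J}(J-j)\,2^{-j}\,\tau(2^{-j-2})\Bigr].\tag{3.2}
$$

Take the least $J$ with $T2^{-J}\le4(1+\Phi(T))$, so that $J\le\log_2T$. For $j<J$, we have $2^{-j-2}T>\Phi(T)$. The definition of $\Phi$ then forces $2^{-j-2}\tau(2^{-j-2})\le\Phi(T)$, and (3.2) gives the general bound.

Now suppose that $\Phi(T)\le AT^\alpha$ for all $T$, with $0<\alpha<1$. Then $\tau(\varepsilon)$ is finite, and taking $T=\tau(\varepsilon)$ gives $\tau(\varepsilon)\le(A/\varepsilon)^{1/(1-\alpha)}$. Choose $2^J\asymp T^{1-\alpha}$. The sum in (3.2) is $O(2^{J\alpha/(1-\alpha)})$, so $R_T=O(T^\alpha)$. ∎

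## 4. Noise without surplus

To turn a probing policy into a searcher, we must generate rewards from tests. Using each failure as a loss would create a large surplus, because two good arms rarely fail together. We instead collect their losses into rare common rounds, in which each loss is close to its conditional mean.

**Lemma 6 (Probing yields search).** *Let $k\ge2$, $0<\varepsilon\le1/4$, and $0<\lambda\le1$. If $\mathcal V_T^{(k)}<\lambda\varepsilon T/640$, then, for a universal constant $C_1$,*
$$
\tau(\varepsilon)\le C_1k\log k\,(\lambda T+1/\varepsilon).
$$

**Proof.** Fix a search instance with failure probabilities (2.2). Set
$$
M=\lceil2\cdot1280^2\log(k+1)\rceil,\qquad m=\lceil M/(4\varepsilon)\rceil,
$$
so that $M\le m\le M/(3\varepsilon)$. In each round, choose one of three types for all arms at once, and define losses $L_a$ as follows.

- *Batch*, with probability $\lambda M/(2m)$. Let $B_a$ count the failures in $m$ tests of $a$, and set $L_a=\min\{B_a,M\}/M$.
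- *Correction*, with probability $\lambda/2$. Draw $i$ uniformly from $\{0,\ldots,m-1\}$. Set $L_a=1$ if one test of $a$ fails and at least $M$ of $i$ further tests fail. Otherwise set $L_a=0$.
- *Idle*, with the remaining probability. Set $L_a=0$.

All tests are independent, and the rewards are $X_a=1-L_a$.

*Means.* The variable $(B_a-M)_+$ counts the failures that are preceded by at least $M$ failures. Hence $L_a$ has mean $\mathbb E(B_a-M)_+/m$ in a correction round, and
$$
\mathbb EL_a=\frac{\lambda}{2m}\,\mathbb E\bigl[\min\{B_a,M\}+(B_a-M)_+\bigr]=\frac{\lambda p(a)}2.
$$
The mean reward is $\lambda f/8$ plus a constant, so the law is admissible.

*Tests used.* We generate only the probed coordinates. In a correction round, the further tests are run only after a first failure and are stopped at their $M$th failure. They number at most $p(a)\cdot M/p(a)=M$ in expectation. Thus $T$ rounds use at most $\lambda Tk(M+1)$ tests in expectation.

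*Surplus.* For a probed set $S$, put $p_S=\min\{\xi/4+\varepsilon/8,\ \min_{a\in S}p(a)\}$. Then $p_S\le3\varepsilon$, so $mp_S\le M$. For $a\in S$ and $u\ge0$,
$$
\mathbb Ee^{u(mp_S-B_a)}\le\exp\bigl(mp_S(u+e^{-u}-1)\bigr)\le e^{Mu^2/2}.
$$
The usual bound on the maximum of sub-Gaussian variables gives
$$
\mathbb E\max_{a\in S}(mp_S-B_a)_+\le\sqrt{2M\log(k+1)}.
$$
Keeping only the batch rounds, we obtain
$$
\mathbb E\min_{a\in S}L_a\ge\frac\lambda{2m}\Bigl(mp_S-\sqrt{2M\log(k+1)}\Bigr)\ge\frac{\lambda p_S}2-\frac{\lambda\varepsilon}{640}.
$$
The benchmark loss is $\lambda\xi/8$. Call $S$ *bad* if all its arms have gap above $\varepsilon/2$ under $f$. The one-round regret of $S$ is at least
$$
\frac{\lambda\varepsilon}{16}\mathbf 1\{S\text{ is bad}\}-\frac{\lambda\varepsilon}{640}.\tag{4.1}
$$

*The searcher.* Simulate a policy with worst-case regret at most $\lambda\varepsilon T/640$. Abort if the number of tests would exceed $20\lambda Tk(M+1)$, which has probability at most $1/20$. Take the set probed in a uniformly random round. By (4.1), it is bad with probability at most $1/20$.

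Test each member of this set $\lceil C\varepsilon^{-1}\log k\rceil$ times and return one with the fewest failures. Consider the threshold $(\xi+3\varepsilon/4)/4\le3\varepsilon$. An arm of gap at most $\varepsilon/2$ has failure probability at least $\varepsilon/16$ below it, and an arm of gap above $\varepsilon$ has failure probability at least $\varepsilon/16$ above it. By Chernoff's bound, this last step errs with probability at most $1/20$. The total error is below $1/4$. ∎

**Proof of the lower bounds in Theorem 1.** Fix $\varepsilon$, and choose $\lambda$ so that
$$
\lambda T=\min\{T,\ \tau(\varepsilon)/(3C_1k\log k)\}.
$$
If $\lambda T\ge1/\varepsilon$, the conclusion of Lemma 6 is impossible, so $\mathcal V_T^{(k)}\ge\lambda\varepsilon T/640$. Otherwise $\mathcal V_T^{(k)}\ge0\ge\lambda\varepsilon T/640-1$. Take the supremum over $\varepsilon$. ∎

## 5. Search designs control adversarial sequences

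Throughout Sections 5 and 6, $\mathcal F$ is convex on $n$ arms. When the means change over time, a searcher cannot be run on the observed rewards. We instead run it on a fixed reference and use its test frequencies as a design.

### 5.1 From a searcher to a design

**Lemma 7 (Search yields a design).** *The function $\kappa$ is nonincreasing, and $\kappa(s)\le32+128\,s\,\tau(s/4)$.*

**Proof.** If $s\le s'$, multiplying $(g,h)$ by $s/s'$ turns an $s'$-alternative into an $s$-alternative and multiplies $\psi$ by $s/s'$. This proves monotonicity.

Fix $(g,a)$ and assume that $\tau=\tau(s/4)$ is finite. Run the searcher for accuracy $s/4$ with failure probabilities $w(b)/4$, and call the resulting law $Q$. Let $q_1$ be the average distribution of its $\tau$ tests and $q_2$ the distribution of its output. We verify (2.3) for $q=(q_1+q_2)/2$.

Let $h$ be an alternative. Shrinking $h$ only lowers $\psi$, so convexity lets us assume $\Delta_{g+h}(a)=s$. Then $\Delta_{g+h}=w-h$. Let $P$ be the searcher's law on the instance $g+h$ with zero background, and let $U=\{b:w(b)-h(b)\le s/4\}$.

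On $U$, we have $h\ge3w/4$, and hence $\psi(h,w)\ge s/4$. If $q_2(U)\ge1/4$, then $\mathbb E_q\psi\ge s/32$.

Suppose that $q_2(U)<1/4$. Let $H(b)$ be one minus the Hellinger affinity of the two laws of a test of $b$. Their failure probabilities $p=w/4$ and $p'=(w-h)/4$ are at most $1/2$. Since $p+p'\ge(p+|p-p'|)/2$,
$$
H(b)\le\frac{(p-p')^2}{p+p'}\le\tfrac12\psi\bigl(h(b),w(b)\bigr).
$$
Interrupt the searcher just before the accumulated sum of $H$ would exceed $1/32$. For each random seed, induction on the decision tree, using $(1-x)(1-y)\ge1-x-y$, shows that the interrupted transcripts have affinity at least $31/32$. Their total variation distance is therefore at most $\sqrt{2/32}=1/4$.

Under $P$, the searcher finishes uninterrupted with an output outside $U$ with probability at most $1/4$. Under $Q$, this probability is thus at most $1/2$. Since $q_2(U)<1/4$, an interruption has $Q$-probability at least $1/4$. Markov's inequality gives $\tau\,\mathbb E_{q_1}H\ge1/128$, so $\mathbb E_q\psi\ge1/(128\tau)$. ∎

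### 5.2 Information as a potential

We allow $N$ experts, each of which names an arm before every round. Fixed comparators correspond to $N=n$.

A *prior* is a joint law of an index $j\in[N]$ and a vector $X\in[0,1]^n$ such that $f_j=\mathbb E[X\mid j]\in\mathcal F$ almost surely. An action $e$ is either a pair, observed through its rounded contrast, or a single arm $b$, observed through a coin of bias $X_b$. Write $W_e$ for its reward and $I_e$ for the mutual information between $j$ and its observation.

**Lemma 8 (Information pays for regret).** *Fix $\rho,\gamma\ge0$. Suppose that every prior has an allowed action $e$ with*
$$
\mathbb E\max f_j-\mathbb EW_e\le\rho+\gamma I_e.
$$
*Then the minimax regret against the experts in the sequence model is at most $\rho T+\gamma\log N$.*

**Proof.** Maintain a positive probability vector $\pi$ on $[N]$, initially uniform. Let $a_j$ be the current advice. A *move* specifies an action $e$ and a positive next vector $\pi^z$ for each observation $z$. Against a prior, its cost is
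$$
\mathbb E\Bigl[X_{a_j}-W_e-\gamma\log\frac{\pi^Z_j}{\pi_j}\Bigr],
$$
where $Z$ is the observation. The priors form a convex, weakly compact set, and the cost is affine and continuous on it.

Given a prior, choose $e$ from the hypothesis. For the posterior $\pi^z$, the expected log ratio equals $I_e$ plus the KL divergence of the law of $j$ from $\pi$. Positive approximations to the posterior thus bring the cost below $\rho+\zeta$, for any $\zeta>0$.

By Sion's (1958) minimax theorem, some finite mixture of moves has cost at most $\rho+2\zeta$ against every prior. Play such a mixture in each round. Apply its guarantee to the prior with a fixed $j$ and the current reward law. The logarithms telescope to at most $\log N$. Finally, let $\zeta\downarrow0$. ∎

### 5.3 A pair earns surplus or reveals information

**Proposition 9 (Regret from a design).** *For $0<s\le1$ and $\ell=\log_2(2/s)$,*
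$$
\mathcal V_T^{\mathsf C,\mathrm{seq}}\le4sT+64\,\ell\,\kappa(s)\log n,\qquad
\mathcal V_T^{(1),\mathrm{seq}}\le4sT+\frac{4\,\ell\,\kappa(s)\log n}{s}.
$$

**Proof.** Fix a prior. Let $g=\mathbb EX\in\mathcal F$, let $a$ maximize $g$, and put
$$
x_j=\Delta_{f_j}(a),\qquad r=\mathbb Ex_j,\qquad h_j=f_j-g-\bigl(f_j(a)-g(a)\bigr).
$$
The left side of the condition in Lemma 8 equals $r-\sigma_{ab}$ for the pair $(a,b)$, and $r+\Delta_g(b)$ for the single arm $b$. We verify the condition with $\rho=4s$. If $r\le4s$, playing $a$ suffices, so assume $r>4s$.

*An informative arm.* There are at most $\ell$ powers of two in $[r/4,1]$. Summing over these values $u$,
$$
x_j\le r/2+\sum_uu\,\mathbf 1\{x_j\ge u\}.
$$
Some such $u$ therefore has $u\,\mathbb P(x_j\ge u)\ge r/(2\ell)$. On this event, $h_j$ is a $u$-alternative. Averaging (2.3) over $j$ and using $\kappa(u)\le\kappa(s)$, we find an arm $b$ with
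$$
\mathbb E\,\psi\bigl(h_j(b),\ \Delta_g(b)+r/4\bigr)\ge\frac r{2\ell\kappa(s)}.\tag{5.1}
$$

*Two probes.* Play $(a,b)$. If $\sigma_{ab}\ge r$, the condition holds because its left side is nonpositive. Otherwise, (2.1) gives
$$
v:=\mathbb EZ^2\le2r+\Delta_g(b)\le8\bigl(\Delta_g(b)+r/4\bigr).
$$
Also $\mathbb E[Z\mid j]-\mathbb EZ=h_j(b)$. For $|t|\le1$, we have $\log\mathbb Ee^{tZ}\le t\,\mathbb EZ+t^2v$. By the variational formula, the KL divergence of the conditional law of $Z$ from its marginal is at least $th_j(b)-t^2v$. Taking $t=h_j(b)/(2|h_j(b)|+2v)$ and averaging yields
$$
I_{(a,b)}\ge\tfrac14\,\mathbb E\,\psi(h_j(b),v)\ge\tfrac1{32}\,\mathbb E\,\psi\bigl(h_j(b),\ \Delta_g(b)+r/4\bigr).\tag{5.2}
$$
Together with (5.1), this gives $r\le64\,\ell\,\kappa(s)I_{(a,b)}$.

*One probe.* Pinsker's inequality gives $I_b\ge2\operatorname{Var}f_j(b)$, and likewise for $a$. Thus $I_a+I_b\ge\mathbb Eh_j(b)^2$. By (5.1) and $r>4s$,
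$$
I_a+I_b\ge\frac{r(\Delta_g(b)+r/4)}{2\ell\kappa(s)}\ge\frac{s\,\bigl[r+(r+\Delta_g(b))\bigr]}{4\ell\kappa(s)}.
$$
One of $a$ and $b$ therefore satisfies the condition with $\gamma=4\ell\kappa(s)/s$. ∎

**Proof of Theorem 2.** Lemma 7 gives $\Psi(T)\le32+512\,\Phi(T)$. For the upper bound, note that $\Psi(T)\ge1$ and put $s=2\Psi(T)/T$. If $s>1$, use $R_T\le T$. Otherwise, $sT>\Psi(T)$ forces $\kappa(s)\le\Psi(T)$, and Proposition 9 applies with $\ell\le\log_2T$. The lower bound of Theorem 1 completes the comparison. ∎

## 6. The value of a second probe

### 6.1 Reflection turns a bandit policy into a design

A one-probe policy detects an alternative through $h^2$, whereas a design must detect it through $\psi(h,w)$. Weighting the policy's actions by $w$ reconciles the two as long as $|h|\le w$. Symmetry reduces every alternative to this case.

**Lemma 10 (Reflection).** *If $\mathcal F$ is symmetric, $0<s\le1$, and $\mathcal V_T^{(1)}<sT/96$, then $\kappa(s)\le64+s^2T$.*

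**Proof.** Fix a one-probe policy with worst-case regret at most $sT/96$. Given $(g,a)$, normalize $g(a)=0$. Run the policy on Bernoulli rewards with means $1/2+g/12$, and let $\nu$ be its average action distribution. The regret bound gives $\mathbb E_\nu\Delta_g\le s/8$, so $\mathbb E_\nu w\le2s$. Our design is
$$
q(b)=\frac{\nu(b)w(b)}{\mathbb E_\nu w}.
$$

Let $h$ be an alternative, and put $\Lambda=\max_b|h(b)|/w(b)$. By (2.4), $\Lambda\ge1$. Choose the sign in $h'=\pm h/\Lambda$ so that $h'(b)=w(b)$ at some arm. Then $|h'|\le\min\{|h|,w\}$, and
$$
\mathbb E_q\psi(h,w)\ge\mathbb E_q\frac{h'^2}{2w}\ge\frac{\mathbb E_\nu h'^2}{4s}.\tag{6.1}
$$

The function $g+h'=s-(w-h')$ has maximum $s$, gap function $w-h'$, and values in $[-3,1]$. Moreover, $(g+h')/3$ is a convex combination of $0$, $\pm g$, and $\pm(g+h)$, so it belongs to $\mathcal F$. Bernoulli rewards with means $1/2+(g+h')/12\in[1/4,3/4]$ are therefore admissible.

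Let $\nu'$ be the policy's average action distribution under these rewards, and let $U=\{b:w(b)-h'(b)\le s/2\}$. Each round outside $U$ costs at least $s/24$, so $\nu'(U)\ge3/4$.

On $U$, we have $h'\ge s/2$. If $\nu(U)\ge1/4$, then $\mathbb E_\nu h'^2\ge s^2/16$. Otherwise, the two transcript laws are at total variation distance at least $1/2$. Pinsker's inequality, the chain rule, and $\operatorname{kl}(x,y)\le(x-y)^2/[y(1-y)]$ then give
$$
\frac12\le\frac{16}3\cdot\frac{T\,\mathbb E_\nu h'^2}{144},\qquad\text{so}\qquad\mathbb E_\nu h'^2\ge\frac{13}T.
$$
In either case, (6.1) is at least $s/(64+s^2T)$. ∎

**Proof of Theorem 3.** Regret never exceeds the horizon, so we may assume $\varepsilon\le1/2560$.

For (a), take $s=96\varepsilon$. Lemma 10 and Proposition 9 give
$$
\mathcal V_{T'}^{\mathsf C,\mathrm{seq}}\le C\varepsilon T'+CL(1+\varepsilon^2T).
$$

For (b), apply Lemma 6 at accuracy $640\varepsilon$ with $k=2$ and $\lambda=1$. With $s=2560\varepsilon$, Lemma 7 gives $\kappa(s)\le C(1+\varepsilon T)$. Proposition 9 yields
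$$
\mathcal V_{T'}^{(1),\mathrm{seq}}\le C\varepsilon T'+CL(T+1/\varepsilon).
$$
In both parts, the condition on $T'$ makes the last term at most $C\varepsilon T'$. ∎

### 6.2 Without symmetry the gain can vanish

**Proposition 11 (No gain from a second probe).** *Let $0<\varepsilon\le1/2$ and $m=\lceil\varepsilon^{-2}\rceil$. There is a convex class on $2m$ arms such that $\mathcal V_T^{(2)}\ge\varepsilon T/2$ for all $T\le m/4$, while for every $K\ge1$,*
$$
\mathcal V_T^{(1)}<\varepsilon T/K\qquad\text{for all }T\ge CK^3m\log(mK).
$$

**Proof.** Label the arms $a_i,b_i$ for $i\le m$. The class consists of the constant shifts of
$$
\sum_i\theta_i\bigl(\varepsilon\mathbf 1_{a_i}-\tfrac12\mathbf 1_{b_i}\bigr),\qquad\theta_i\ge0,\quad\sum_i\theta_i\le1.
$$

For two probes, use the deterministic rewards $\frac12+\varepsilon\mathbf 1_{a_i}-\frac12\mathbf 1_{b_i}$ with a uniformly random $i$. Along the constant transcript, $m/4$ rounds touch at most half the indices. With probability at least $1/2$, every round therefore costs $\varepsilon$.

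For one probe, make $u=O(K^2\log(mK))$ sweeps through the arms $b_i$. Each sweep costs at most $m\varepsilon+1/2\le2m\varepsilon$. With probability at least $1-1/(4K)$, all their means are estimated within $1/(16K)$. Commit to the arm $a_i$ whose partner has the lowest estimate. Its gap is at most $\varepsilon/(4K)$ on this event and at most $\varepsilon$ always. The regret is at most $2mu\varepsilon+\varepsilon T/(2K)$. ∎

Fix a large $K$ and let $\varepsilon\downarrow0$. If Theorem 3(a) held for this class at accuracy $\varepsilon/K$, two probes would reach average regret below $\varepsilon/2$ within $O(\varepsilon^{-1}\log^3(1/\varepsilon))<m/4$ rounds. Hence its symmetry assumption cannot be dropped.

## References

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

O. Avner, S. Mannor, and O. Shamir. Decoupling exploration and exploitation in multi-armed bandits. *ICML*, 2012.

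A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. *ITCS*, 2023a.

A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Bandit online linear optimization with hints and queries. *ICML*, 2023b.

S. Bubeck, N. Cesa-Bianchi, and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.

S. Di Gregorio, A. Gupta, S. Leonardi, and M. Russo. Online convex optimization with sublinear noisy probes. arXiv:2606.14640, 2026.

S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 1980.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

D. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: prediction, allocation, and triangular discrimination. *NeurIPS*, 2021.

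D. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.

Y. Guan. Bandits with probing: optimal coverage and the role of feedback. arXiv:2609.15248, 2026.

M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

T. Lattimore and A. György. Mirror descent and the information ratio. *COLT*, 2021.

Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.

Y. Liu, Y. Wang, and A. Singh. Smooth bandit optimization: generalization to Hölder space. *AISTATS*, 2021.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

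M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

Y. Xu and A. Zeevi. Bayesian design principles for frequentist sequential learning. *ICML*, 2023.

## Appendix A. Nets and regret exponents

**Lemma 12 (Restriction to a net).** *For $0<\delta\le1/2$, restricting the arms to a $\delta$-net changes each minimax value by at most $3\delta T^2$.*

**Proof.** A policy on the net loses at most $\delta T$ more against the full arm set.

Conversely, run a policy for the full set on the net by replacing each $a$ with $a'$. If the current rewards on the net have mean given by $f\in\mathcal F$, the policy faces the vector $(X_{a'})_a$. Compare this with the law that, with probability $2\delta$, replaces that vector by
$$
\frac12+\frac{1-2\delta}{2\delta}\bigl(f(a)-f(a')\bigr)\in[0,1].
$$
The new mean is $(1-2\delta)f+\delta$, so the new law is admissible. The two runs agree with probability at least $1-2\delta T$, and the benchmark falls by at most $\delta T$. ∎

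Restriction preserves symmetry and convexity. It also preserves closedness, because the members of $\mathcal F$ that vanish at a fixed arm form a pointwise compact set.

**Proof of Corollary 4.** For a large horizon $T'$, restrict to a smallest net with $\delta=T'^{-5}$. Then $\log n\le T'^{o(1)}$, and Lemma 12 changes the values at horizons up to $T'^2$ by $o(1)$. Fix a small $\zeta>0$.

Suppose that $\mathcal V_T^{(1)}=O(T^\alpha)$ with $1/2\le\alpha<1$. Take $\varepsilon=T'^{\zeta-(1-\alpha)/\alpha}$. The hypothesis of Theorem 3(a) holds at some $T=O(\varepsilon^{-1/(1-\alpha)})\le T'^2$, and $T'$ is large enough for its conclusion. Hence
$$
\mathcal V_{T'}^{\mathsf C,\mathrm{seq}}=O(T'^{2-1/\alpha+\zeta}).
$$
Similarly, suppose that $\mathcal V_T^{(2)}=O(T^\beta)$ with $0\le\beta<1$. Theorem 3(b), with $\varepsilon=T'^{\zeta-(1-\beta)/(2-\beta)}$ and $T=O(\varepsilon^{-1/(1-\beta)})$, gives
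$$
\mathcal V_{T'}^{(1),\mathrm{seq}}=O(T'^{1/(2-\beta)+\zeta}).
$$

For a nonconstant $f$, the sum $\Delta_f+\Delta_{-f}$ is a positive constant. The standard two-point argument with Bernoulli means $1/2\pm c(f-\inf f)/\sqrt T$ therefore shows that $\alpha_1\ge1/2$. Combining these facts, with the trivial bound when an exponent equals one,
$$
\alpha_2\le\alpha_2^{\mathrm{seq}}\le2-\frac1{\alpha_1}\le2-\frac1{\alpha_1^{\mathrm{seq}}}\le\alpha_2.
$$
For fixed $k\ge2$, Theorem 1 gives $\alpha_k=\alpha_2$, and $\alpha_k\le\alpha_k^{\mathrm{seq}}\le\alpha_2^{\mathrm{seq}}$. ∎

## Appendix B. Contextual, linear, and smooth rewards

### B.1 Expert advice

Let the means on $n$ arms be unrestricted, and use the notation of Proposition 9. If some $b$ has $\sigma_{ab}\ge r$, the condition of Lemma 8 holds with $\rho=0$. Otherwise, (5.2) holds for every $b$.

When $x_j\ge r/4$, a maximizer $b$ of $f_j$ has $h_j(b)=x_j+\Delta_g(b)$. Hence $\psi(h_j(b),\Delta_g(b)+r/4)\ge x_j/2$ at that arm, and
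$$
\sum_bI_{(a,b)}\ge\frac1{64}\,\mathbb E\bigl[x_j\mathbf 1\{x_j\ge r/4\}\bigr]\ge\frac{3r}{256}.
$$
Some $b$ thus has $r\le86nI_{(a,b)}$. By Lemma 8, the regret against the best of $N$ experts is at most $86n\log N$ at every horizon. This covers adversarial contextual bandits with $N$ policies.

### B.2 Local linear approximation

**Lemma 13 (Local designs).** *Let $\mathcal F$ be convex on finitely many arms, partitioned into $m$ cells. Suppose that each cell carries a linear space of dimension at most $D$ that approximates every $f\in\mathcal F$ uniformly on that cell within $s/(8\sqrt D)$. Then $\kappa(s)\le8mD$.*

**Proof.** Fix $(g,a)$. By the theorem of Kiefer and Wolfowitz (1960), each cell has a distribution $q$ such that every $u$ in its space satisfies
$$
\max\frac{|u|}{\sqrt w}\le\sqrt D\,\Bigl\|\frac u{\sqrt w}\Bigr\|_{L^2(q)}.
$$
For an alternative $h$, consider a cell where $\Lambda=\max|h|/w\ge1$ is attained. There $h$ is within $s/(4\sqrt D)$ of some $u$ in the space. Since $w\ge s$, we have $\max|u|/\sqrt w\ge3\Lambda\sqrt s/4$, and
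$$
\Bigl\|\frac h{\sqrt w}\Bigr\|_{L^2(q)}\ge\frac{3\Lambda\sqrt s}{4\sqrt D}-\frac{\sqrt s}{4\sqrt D}\ge\frac{\Lambda\sqrt s}{2\sqrt D}.
$$
As $\psi(h,w)\ge h^2/(2\Lambda w)$, it follows that $\mathbb E_q\psi\ge s/(8D)$. Mix the $m$ designs uniformly. ∎

**Linear rewards.** For affine means on $n$ points of $\mathbb R^d$, take $m=1$ and $D=d+1$. Proposition 9 with $s=1/T$ gives
$$
\mathcal V_T^{\mathsf C,\mathrm{seq}}\le4+512(d+1)\log n\log_2(2T).
$$

**Smooth rewards.** Let the arms be the rational points of $[0,1]^d$. Consider the class generated by a ball in the Hölder space of order $\beta>0$, or in the Sobolev space $H^{\beta+d/2}$, scaled to have oscillation at most one. The latter space is norm-equivalent to the reproducing kernel Hilbert space of the Matérn kernel of smoothness $\beta$. Constants below may depend on $d$, $\beta$, and the radius.

By Lemma 12, we may restrict to a grid of size polynomial in $T$. Put $s=T^{-\beta/(\beta+d)}$.

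On a cube of side $\ell$, polynomials of bounded degree approximate either class uniformly within $O(\ell^\beta)$. This follows from Taylor's theorem in the Hölder case, and from the scaled Bramble–Hilbert lemma (Dupont and Scott, 1980) with Sobolev embedding in the other. Lemma 13 with $\ell\asymp s^{1/\beta}$ gives $\kappa(s)=O(s^{-d/\beta})$.

Conversely, for large $T$, both classes contain $m\asymp s^{-d/\beta}$ nonnegative bumps of height $s$ on the grid, with disjoint supports that avoid a fixed arm $a$. Each bump is an $s$-alternative at $g=0$. Every design gives one support mass at most $1/m$, and $\psi\le|h|$, so $\kappa(s)\ge m$.

Since $\kappa$ is nonincreasing, $\Psi(T)\asymp T^{d/(\beta+d)}$. Theorem 2 gives, for large $T$,
$$
T^{d/(\beta+d)}\lesssim\mathcal V_T^{(2)}\le\mathcal V_T^{\mathsf C,\mathrm{seq}}\lesssim T^{d/(\beta+d)}\log^2T.
$$
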